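# Exact Lyapounov exponent and density of states of a one-dimensional non-Hermitian Schrödinger equation with complex beta hopping

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We solve the equation $(1-p_n)\psi_{n+1}+p_n\psi_{n-1}=E\psi_n$ on an open chain, for independent $p_n$ drawn from a three-parameter family of complex beta distributions. The spectrum fills the complex plane. Let $\lambda(z)|dz|$ be the hyperbolic metric with cone angles $2\pi a,2\pi b,2\pi c$ at $0,1,\infty$, where $a,b,c$ are the parameters of the disorder. We prove that, for $E\neq0,\pm1$, the Lyapounov exponent (in the symmetric gauge) and the density of states are
$$\gamma(E)=-\tfrac12\,\partial_c\log\lambda(E^2),\qquad \rho(E)=\tfrac4\pi\,|E|^2\lambda(E^2)^2\,\gamma(E).$$
For small enough exponents, the joint moments of the characteristic polynomial at several energies grow at a rate given by the hyperbolic metric with one more cone point for each energy. On the half-line the squared eigenvalues, ranked by their weight at the boundary, are independent and uniformly distributed with respect to the hyperbolic area.

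## 1 Introduction

Non-Hermitian random Hamiltonians became a central topic in localisation theory with the work of Hatano and Nelson [1] on pinned vortex lines. Their model combines a real random potential with an asymmetric hopping. Its complex eigenvalues lie on curves, which are fixed by the Hermitian problem and are explicit for a Cauchy potential [2, 3].

Much less is known when the disorder itself is complex, as in the equation of Feinberg and Zee [4],
$$e^{i\theta_n}\psi_{n+1}+e^{i\chi_n}\psi_{n-1}=E\psi_n. \tag{1.1}$$
The eigenvalues then cover a two-dimensional region. Derrida, Jacobsen and Zeitak [5] asked whether such a spectrum can be calculated with the methods created for Hermitian chains. For uniform phases they obtained it numerically and as a series in $|E|$. They noted that other distributions would require the invariant measure of a complex Riccati variable. The Thouless formula was later proved for a large class of such chains [6].

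As far as we know, a counterpart of Dyson's exact solution [7] has been missing. By this we mean a chain with homogeneous disorder, hopping in both directions and a two-dimensional spectrum, whose Lyapounov exponent and density of states are known in closed form throughout the plane.

Here we give such a solution, for the equation with purely off-diagonal disorder
$$q_n\psi_{n+1}+p_n\psi_{n-1}=E\psi_n,\qquad q_n=1-p_n. \tag{1.2}$$
For $\alpha,\beta>0$ with $\alpha+\beta<1$, let $\mathcal B(\alpha,\beta)$ be the distribution on $\mathbb C$ with density
$$\frac{|p|^{2\alpha-2}|1-p|^{2\beta-2}}{Z(\alpha,\beta)},\qquad Z(\alpha,\beta)=\pi g(\alpha)g(\beta)g(1-\alpha-\beta),\qquad g(x)=\frac{\Gamma(x)}{\Gamma(1-x)}. \tag{1.3}$$
The normalisation is the classical complex beta integral (see [8]). We fix $a,b\ge0$ and $c>0$ with $a+b+c<1$, put $t=\frac12(1-a-b-c)$, and take the $p_n$, $n\geq1$, independent with
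$$p_n\sim\mathcal B(a+t,\,b+t)\ \ (n\text{ odd}),\qquad p_n\sim\mathcal B(t,\,a+b+t)\ \ (n\text{ even}). \tag{1.4}$$
For $a=0$ they are identically distributed. The phases of the hopping amplitudes are not uniform, and their moduli have power-law tails.

This choice is suggested by Hermitian results. Continued fractions with real gamma or beta coefficients have explicit invariant measures [7, 9, 10]. Real beta variables also give the Killip–Nenciu model of the Jacobi ensemble [11], whose high-temperature limit is computed in [12]. Such limits are related to Dyson-type chains by a derivative in the coupling [13, 14], and their spectral measures are Dirichlet processes [15]. Non-Hermitian tridiagonal $\beta$-ensembles were introduced in [16], but their eigenvalue density contains an extra factor which is not explicit. The new point here is that beta variables *over the complex field* give a solvable non-Hermitian chain, and that its spectral theory is the hyperbolic geometry of the energy plane.

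In Section 2 we find the invariant distribution of the complex Riccati variable, and from it $\gamma(E)$ and $\rho(E)$ (Theorem 1). In Section 3 we show that a finite version of the chain is exactly a two-dimensional Coulomb gas. This is used in Section 4 to calculate generalised Lyapounov exponents in an explicit range of small exponents (Theorem 2), and in Section 5 to obtain the joint law of all the eigenvalues of the semi-infinite chain (Theorem 3). The technical steps are collected in three appendices.

## 2 The Lyapounov exponent and the density of states

We close the chain on the left by setting $p_0=0$, and we take $\psi_0=1$. Let $H_n$ be the matrix of Eq. (1.2) on the sites $0,\dots,n-1$. Its spectrum depends only on the products $\zeta_k=q_{k-1}p_k$. A diagonal change of gauge turns Eq. (1.2) into $J\phi=E\phi$, where $J$ is the complex symmetric matrix with zero diagonal and $J_{k-1,k}=\sqrt{\zeta_k}$. One has
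$$D_n(E):=\det(E-H_n)=q_0\cdots q_{n-1}\psi_n,\qquad \phi_n(E)^2=\frac{D_n(E)^2}{\zeta_1\cdots\zeta_n}=\psi_n^2\prod_{k=1}^n\frac{q_{k-1}}{p_k}. \tag{2.1}$$
We define the Lyapounov exponent in this gauge,
$$\gamma(E)=\lim_{n\to\infty}\frac1n\log|\phi_n(E)|. \tag{2.2}$$
The growth rate of $\psi_n$ differs from it by a constant, which vanishes for $b=0$.

Averages are written $\langle\cdot\rangle$. We denote by $\alpha_n,\beta_n,Z_n$ the parameters and the normalisation of the law of $p_n$, so that $\alpha_n+\beta_n=1-c$. Derivatives in $t$ or $c$ are taken at fixed $a,b$, so that $\partial_t=-2\partial_c$. The letters $K$ and $\delta$ stand for positive constants which may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

A hyperbolic metric $\lambda(z)|dz|$ is a positive solution of $\Delta\log\lambda=\lambda^2$. It has angle $2\pi a_j>0$ at $y_j$ if $\lambda\asymp|z-y_j|^{a_j-1}$ there. It has angle $0$ (a cusp) if $1/\lambda\asymp|z-y_j|\log(1/|z-y_j|)$. An angle $2\pi c$ at infinity means $\lambda\asymp|z|^{-1-c}$. We use the theorem of Picard and Heins [17]:

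*Given finitely many points of the Riemann sphere and numbers $a_j\ge0$ with $\sum(1-a_j)>2$, exactly one hyperbolic metric has angles $2\pi a_j$ at these points and is smooth elsewhere. Its area is $2\pi[\sum(1-a_j)-2]$, and it increases pointwise when the angles decrease.*

Let $\lambda$ be the metric with angles $2\pi a,2\pi b,2\pi c$ at $0,1,\infty$. Its area is $4\pi t$. It is classically expressed through hypergeometric functions (see [18]). The form we need, proved in Appendix A, is
$$\lambda(z)=C\,\frac{|z|^{a-1}|1-z|^{b-1}}{G(z)},\qquad C=\frac{2\pi}{\sqrt{Z_1Z_2}},\qquad G(z)=\big\langle|z-p_1|^{-2t}\big\rangle, \tag{2.3}$$
together with
$$G=|f_1|^2-\frac{C^2}{4c^2}|f_2|^2,\qquad
\begin{aligned}f_1&=z^{-t}\,{}_2F_1(t,\,t+a;\,1-c;\,1/z),\\ f_2&=z^{-t-c}\,{}_2F_1(t+c,\,t+c+a;\,1+c;\,1/z).\end{aligned} \tag{2.4}$$
For $|z|\le1$, both functions are continued along the same path.

**Theorem 1.** *For the disorder (1.4) and each $E\ne0,\pm1$, the limit (2.2) exists almost surely and*
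$$\gamma(E)=-\frac12\,\frac{\partial}{\partial c}\log\lambda(E^2)>0. \tag{2.5}$$
*Almost surely, the empirical distribution of the eigenvalues of $H_n$ converges weakly to the probability measure with density*
$$\rho(E)=\frac4\pi\,|E|^2\,\lambda(E^2)^2\,\gamma(E). \tag{2.6}$$

Thus the number of states per site and per unit hyperbolic area of the $E$-plane is $\gamma/\pi$. The next two subsections prove the theorem.

### 2.1 The invariant distribution

The Riccati variable $r_n=\psi_n/\psi_{n-1}$ obeys
$$r_{n+1}=T_n(r_n):=E+\xi_n\Big(\frac1{r_n}-E\Big),\qquad \xi_n=-\frac{p_n}{q_n}. \tag{2.7}$$
A change of variable in Eq. (1.3) shows that $\xi_n\sim\mathcal B(\alpha_n,c)$. The density of $r_{n+1}$ given $r_n$ is therefore
$$Z_n^{-1}\,|r_n|^{2\alpha_n}\,|1-Er_n|^{2\beta_n}\;|r_{n+1}-E|^{2\alpha_n-2}\;|1-r_nr_{n+1}|^{2c-2}. \tag{2.8}$$
Only the last factor couples the two variables, and it is symmetric and independent of $n$. This is why the model is solvable. Indeed, consider the weight
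$$\Pi(r,r')=|r-E|^{2t-2}\,|r'-E|^{2a+2t-2}\,|1-rr'|^{2c-2}. \tag{2.9}$$
For odd $n$, Eq. (2.8) is the conditional density of $r'$ given $r$ under $\Pi$. For even $n$ it is that of $r$ given $r'$. Hence, if $\mathcal N=\iint\Pi$ is finite, there is a stationary regime in which both $(r_{2k-1},r_{2k})$ and $(r_{2k+1},r_{2k})$ have density $\Pi/\mathcal N$.

Since Eq. (2.8) is normalised, the integral over $r$ is immediate. The invariant distribution on even sites is
$$P(r',E)=\frac{Z_2}{\mathcal N}\,\frac{|r'-E|^{2a+2t-2}}{|r'|^{2t}\,|1-Er'|^{2(a+b+t)}}. \tag{2.10}$$
To normalise it we substitute $p=E(r'-E)/(Er'-1)$, which sends $r'=E,\infty,0,1/E$ to $p=0,1,E^2,\infty$. This gives
$$\mathcal N=Z_1Z_2\,|E|^{-2a}\,|1-E^2|^{-2b}\,G(E^2)<\infty. \tag{2.11}$$

The transition densities are positive almost everywhere, so the stationary chain, taken two steps at a time, is ergodic. Time averages then converge for almost every starting point. This covers our initial condition, because $r_1=E$ and $r_2=E+\xi_1(1/E-E)$ has a density. Both marginals of $\Pi$ are products of powers, so all the logarithms below are integrable. By Eq. (2.1),
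$$\gamma=\tfrac12\langle\log|rr'|\rangle+\tfrac14\langle\log|q_1q_2|\rangle-\tfrac14\langle\log|p_1p_2|\rangle .$$

The first average follows by differentiating $\mathcal N$. Equation (1.2) gives $p_n=r_n(r_{n+1}-E)/(r_nr_{n+1}-1)$, and so
$$\partial_t\log\mathcal N=2\Big\langle\log\Big|\frac{(r-E)(r'-E)}{(1-rr')^2}\Big|\Big\rangle=2\langle\log|p_1p_2|\rangle-2\langle\log|rr'|\rangle .$$
Differentiation under the integral is allowed, since $\log\Pi$ is affine in $t$ and $\mathcal N$ is finite on an open interval of $t$. In the same way $\partial_t\log Z_n=2\langle\log|p_nq_n|\rangle$. Combining these relations with Eqs. (2.11) and (2.3), we find
$$\gamma=-\tfrac14\partial_t\log\mathcal N+\tfrac18\partial_t\log(Z_1Z_2)=\tfrac14\,\partial_t\log\lambda(E^2), \tag{2.12}$$
which is the equality in Eq. (2.5).

### 2.2 The density of states

By Eqs. (2.1), (2.12) and Fubini's theorem, almost surely
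$$\frac1n\log|D_n(E)|\longrightarrow\Phi(E):=-\tfrac14\,\partial_t\log G(E^2)=\gamma(E)+\text{const} \tag{2.13}$$
for almost every $E$. The functions on the left are subharmonic. They are locally uniformly bounded above, because $|D_n|\le\prod_{k<n}(|E|+|p_k|+|q_k|)$. Such a sequence either tends to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$ [19], and the same applies to each of its subsequences. Hence Eq. (2.13) holds in $L^1_{\rm loc}$, and the eigenvalue distributions converge vaguely to the positive measure $\Delta\Phi/2\pi$.

Away from $0,\pm1$, Eq. (2.12) and $\Delta\log\lambda=\lambda^2$ give
$$\frac1{2\pi}\Delta\Phi=\frac{|E|^2}{2\pi}\,\partial_t\lambda(E^2)^2=\frac4\pi|E|^2\lambda(E^2)^2\,\gamma(E).$$
It follows that $\gamma\ge0$. So $\Phi$ is bounded below, and there is no point mass at $0$ or $\pm1$. By Eq. (2.4), $\Phi=\log|E|+o(1)$ at infinity, so the total mass is one and the convergence is weak. Finally, $\gamma$ is a non-negative solution of $\Delta\gamma=8|E|^2\lambda^2\gamma$ which does not vanish identically. It is positive by the strong maximum principle. This proves Theorem 1.

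### 2.3 Two consequences

Take $a=0$, so that the $p_n$ are identically distributed. The logarithmic connection formula for ${}_2F_1(x,x;y;1/z)$, inserted in Eq. (2.4), gives for $z\to0$
$$\lambda(z)=\frac{2+O(|z|^{1/2})}{|z|\,(A-2\log|z|)},\qquad A=4\Gamma'(1)-(\log g)'(t)-(\log g)'(b+t),$$
with an error term which can be differentiated in $t$. By Eq. (1.3), $\partial_tA=-4\sigma^2$, where $\sigma^2$ is the variance of $\log|p_n/q_n|$. Therefore, as $E\to0$,
$$\gamma(E)\sim\frac{\sigma^2}{4\log(1/|E|)},\qquad \rho(E)\sim\frac{\sigma^2}{4\pi|E|^2\log^3(1/|E|)}. \tag{2.14}$$
This is a two-dimensional form of Dyson's singularity.

Now take $(a,b,c)=(0,\frac13,\frac12)$, that is $p_n\sim\mathcal B(\frac1{12},\frac5{12})$, and write $E^2=1728/(1728-j(\tau))$, where $j$ is the modular invariant. The metric becomes $|d\tau|/\mathrm{Im}\,\tau$. We have shown that $\gamma$ satisfies $(\mathrm{Im}\,\tau)^2\Delta_\tau\gamma=2\gamma$, that it tends to zero at the cusp, and that it is locally bounded except at the images of $\tau=i$. Near $i$ it equals $-\log|\tau-i|+O(1)$. These properties identify $-4\gamma$ with the higher Green function $G_2(\tau,i)$ of Gross and Zagier (see [20]).

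Mellit [20] proved that $\sqrt{|d|}\,G_2(\tau,i)$ is the logarithm of an algebraic number whenever $\tau$ is a quadratic irrationality of discriminant $d$, not equivalent to $i$. His evaluation for $d=-7$, where $j=-3375$, thus gives
$$\gamma\Big(\frac{8}{\sqrt{189}}\Big)=\frac2{\sqrt7}\,\log\big(8+3\sqrt7\big). \tag{2.15}$$

## 3 A finite chain and the Coulomb gas

To go beyond averages we let the disorder vary slowly along a chain of $2N$ sites. Let $a,b,\kappa>0$ with $a+b+2(N-1)\kappa<1$. Put $t_k=(N-k)\kappa$, and take independent variables
$$p_{2k-1}\sim\mathcal B(a+t_k,\,b+t_k)\ \ (k\le N),\qquad p_{2k}\sim\mathcal B(t_k,\,a+b+t_{k+1})\ \ (k<N). \tag{3.1}$$
The eigenvalues of $H_{2N}$ come in pairs $\pm\sqrt{z_i}$, which we label in random order. They are almost surely distinct, and we define complex weights $w_i$ by
$$m_k:=(H_{2N}^{2k})_{00}=\sum_{i=1}^Nw_iz_i^k\qquad(k\ge0).$$

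**Proposition.** *The vectors $(z_i)$ and $(w_i)$ are independent, with densities proportional to*
$$\prod_iW(z_i)\prod_{i<j}|z_i-z_j|^{4\kappa},\qquad W(z)=|z|^{2a-2}|1-z|^{2b-2}, \tag{3.2}$$
*and*
$$\prod_i|w_i|^{2\kappa-2}\quad\text{on}\quad\sum_iw_i=1. \tag{3.3}$$

The weight (3.2) is that of the Dotsenko–Fateev–Aomoto integral [8, 21]. The proof is the complex version of the change of variables in [11, 22].

Let $\mathcal V=\prod_{i<j}(z_i-z_j)$. Evaluating the Hankel determinant $S=\det(m_{i+j})_{0\le i,j<N}$ in two ways, and $D_{2N}$ at $E=0$ and at $E=1$ (where $\psi_n\equiv1$), one has
$$S=\mathcal V^2\prod_iw_i=\prod_{k<N}(\zeta_{2k-1}\zeta_{2k})^{N-k},\qquad \prod_iz_i=\prod_{k\le N}\zeta_{2k-1},\qquad \prod_i(1-z_i)=\prod_{n<2N}q_n. \tag{3.4}$$
Outside null sets, the map $(z,w)\mapsto(m_1,\dots,m_{2N-1})$ is $N!$ to one. Its complex Jacobian is the confluent Vandermonde determinant $\pm\mathcal V^4\prod w_i$. Moreover, $m_k$ equals $\zeta_1\cdots\zeta_k$ plus a polynomial in $\zeta_1,\dots,\zeta_{k-1}$. So the map $p\mapsto m$ is birational and triangular, with Jacobian $\prod_n(p_nq_n)^{2N-1-n}$.

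Real Jacobians are the squared moduli of complex ones. The product of the measures (3.2) and (3.3) is thus carried to a multiple of
$$|S|^{2\kappa-4}\,\Big|\prod_iz_i\Big|^{2a-2}\Big|\prod_i(1-z_i)\Big|^{2b-2}\prod_{n=1}^{2N-1}|p_nq_n|^{2(2N-1-n)}\,d^2p_n .$$
By Eq. (3.4), the powers of $|p_{2k-1}|^2$, $|q_{2k-1}|^2$, $|p_{2k}|^2$ and $|q_{2k}|^2$ are respectively $a+t_k-1$, $b+t_k-1$, $t_k-1$ and $a+b+t_{k+1}-1$. This is Eq. (3.1), and the proposition is proved.

If $\kappa=t/(N-1)$ and $N\to\infty$, any fixed initial segment of the chain (3.1) converges in law to the chain (1.4). For the gas this is the mean-field limit, whose link with Liouville's equation is well known [23]. We need the following version, proved in Appendix B.

**Lemma.** *Let $\lambda_*$ be a hyperbolic metric of area $4\pi t$, with positive angles $2\pi a_j$ at finite points $y_j$ and a positive angle $2\pi c_*$ at infinity. Put*
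$$W=\prod_j|z-y_j|^{2a_j-2},\qquad \nu_*=\frac{\lambda_*^2\,d^2z}{4\pi t},\qquad C_*=\lim_{z\to\infty}|z|^{1+c_*}\lambda_*(z).$$
*Let $\mathcal Z_M$ be the partition function of the gas (3.2) with this $W$, with $M$ particles and with $\kappa=t/(N-1)$. Then, for fixed $n$ and $N\to\infty$:*

*(i) in the gas of $N$ particles, the law of $(z_1,\dots,z_n)$ tends to $\nu_*^{\otimes n}$ in total variation, and the law of $z_1$ is at most $K\nu_*$;*

*(ii) $\mathcal Z_N/\mathcal Z_{N-n}\to(4\pi t/C_*^2)^n$.*

## 4 Generalised Lyapounov exponents

Choose energies $E_1,\dots,E_m$ whose squares are distinct and different from $0$ and $1$. Choose real exponents $s_j$ with
$$s^+:=\sum_j\max(s_j,0)<c,\qquad s^-:=\sum_j\max(-s_j,0)<t. \tag{4.1}$$
Let $\lambda_s$ be the hyperbolic metric with angles $2\pi a$ at $0$, $2\pi b$ at $1$, $2\pi(1+s_j)$ at $E_j^2$, and $2\pi c_s$ at infinity, where $c_s=c-\sum s_j$. Its area is again $4\pi t$. Put $C_s=\lim_{z\to\infty}|z|^{1+c_s}\lambda_s(z)$, so that $C_0=C$.

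**Theorem 2.** *For the disorder (1.4), under the conditions above and uniformly in $n\ge1$,*
$$\Big\langle\prod_{j=1}^m|D_{2n}(E_j)|^{2s_j}\Big\rangle\asymp\Big(\frac{C}{C_s}\Big)^{2n}. \tag{4.2}$$

The idea is to cut the chain (3.1) after $2n$ sites, which removes $n$ particles from the gas. We must check that the cut costs only a bounded factor.

Let $p\sim\mathcal B(\alpha,\beta)$, $0\le u<1-\alpha-\beta$ and $0\le v<\min(\alpha,\beta)$. We show in Appendix C that
$$\big\langle(1+|p|)^{2u}\,|A+Bp|^{-2v}\big\rangle\le K\max(|A|,|B|)^{-2v}, \tag{4.3}$$
with $K$ locally uniform in the parameters. Consider non-zero polynomials $P_j$ in a fixed number of independent complex beta variables, whose parameters are close to those of Eq. (1.4). Suppose that the $P_j$ are affine in each variable, and let $\|P_j\|$ be the largest modulus of a coefficient. Then
$$\Big\langle\prod_j|P_j|^{2s_j}\Big\rangle\asymp\prod_j\|P_j\|^{2s_j}. \tag{4.4}$$

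To see this, take $\|P_j\|=1$. The product of the factors with $s_j>0$ is at most $\prod(1+|p|)^{2s^+}$, taken over the variables. The product of those with $s_j<0$ is at most $\sum_j|P_j|^{-2s^-}$. Applying Eq. (4.3) to one variable after another gives the upper bound. The same estimates show that $\langle\log|P_j|\rangle$ is bounded, so the lower bound follows from Jensen's inequality.

Assume first that $a,b>0$, and take the chain (3.1) with $\kappa=t/(N-1)$. Regard $D=D_{2N}(E)$ as a polynomial in $p_{2n-1},p_{2n},p_{2n+1}$. It is affine in each of them, since each occurs in one row only. At $p_{2n}=0$ it factorises as $D'D''$, where $D'=D_{2n}(E)$ and $D''$ is the determinant of the chain (3.1) with $N-n$ in place of $N$ and the same $\kappa$.

Let $F_k$ be the determinant of $E-H_{2N}$ restricted to the sites $k,\dots,2N-1$. Then
$$D'=EX'-p_{2n-1}Y',\qquad D''=(E^2-p_{2n+1})X''-E\,q_{2n+1}Y'',$$
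where
$$(X',Y')=(D_{2n-1},\,q_{2n-2}D_{2n-2}),\qquad (X'',Y'')=(F_{2n+2},\,p_{2n+2}F_{2n+3})$$
do not contain the three variables. As $E\ne0,\pm1$, we get $\|D'\|\asymp|X'|+|Y'|$ and $\|D''\|\asymp|X''|+|Y''|$. Now $D$ is bilinear in these two pairs, with coefficients depending only on $E$ and on the three variables. Hence
$$\|D'\|\,\|D''\|\le\|D\|\le K\|D'\|\,\|D''\| .$$

We apply Eq. (4.4) to $D$, $D'$ and $D''$, and average over the remaining variables. The two sides of the cut are independent, so
$$\Big\langle\prod_j|D(E_j)|^{2s_j}\Big\rangle\asymp\Big\langle\prod_j|D'(E_j)|^{2s_j}\Big\rangle\Big\langle\prod_j|D''(E_j)|^{2s_j}\Big\rangle. \tag{4.5}$$
The constants are independent of $n$ and $N$ as soon as $N/n$ is large.

By the proposition, the left side equals $\mathcal Z^s_N/\mathcal Z^0_N$, where $\mathcal Z^s$ is the partition function attached to $\lambda_s$. The last factor equals $\mathcal Z^s_{N-n}/\mathcal Z^0_{N-n}$. By part (ii) of the lemma, the ratio of these two quantities tends to $(C/C_s)^{2n}$. The remaining factor tends to the left side of Eq. (4.2). Indeed, by Eq. (4.4) this integral is finite for all beta parameters near those of Eq. (1.4), and it is therefore continuous in them. This proves Eq. (4.2) for $a,b>0$.

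If $a$ or $b$ vanishes, we let it decrease to zero at fixed $c$. The constants in Eq. (4.5) stay uniform, so it only remains to check that $C_s$ converges. The metrics increase, they are bounded by the metric with cusps, and their areas tend to its area. They therefore converge to it almost everywhere. The Poisson–Jensen formula, valid for large $R$,
$$\log C_s=\int_0^{2\pi}\frac{d\varphi}{2\pi}\log\big[R^{1+c_s}\lambda_s(Re^{i\varphi})\big]-\frac1{2\pi}\int_{|z|>R}\lambda_s^2\,\log\frac{|z|}R\,d^2z,$$
then gives the convergence of $C_s$ by monotone convergence. This proves Theorem 2.

## 5 The eigenvalues of the semi-infinite chain

We now let $J$ act on $\ell^2(\{0,1,\dots\})$ with its maximal domain. An energy $E$ is an eigenvalue exactly when $\phi(E)=(\phi_n(E))_{n\geq0}$ is square summable, and then so is $-E$. We give the pair $\pm E$ the boundary weight $w=2/\sum_n\phi_n(E)^2$.

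To describe these weights, let $Q_v(w)=e^{-|w|^2/v}/\pi v$ and take the following independent variables:

- $u_1,u_2,\dots$ with density $t(1-u)^{t-1}$ on $(0,1)$;
- $V>0$ with density $V^{t-2}e^{-1/V}/\Gamma(1-t)$;
- complex Gaussians $\omega_1,\omega_2,\dots$ with density $Q_1$.

Put
$$x_i=u_i\prod_{j<i}(1-u_j),\qquad w_i=\sqrt{Vx_i}\,\omega_i+x_i\Big(1-\sum_j\sqrt{Vx_j}\,\omega_j\Big). \tag{5.1}$$
Given $V$ and the $x_i$, the $w_i$ are Gaussians of variances $Vx_i$, conditioned on $\sum w_i=1$.

**Theorem 3.** *For the disorder (1.4), $J$ almost surely has a countable infinity of pairs of eigenvalues $\pm E_i$. When they are ranked by decreasing modulus of the boundary weight, the $E_i^2$ are independent, with common law*
$$\nu(dz)=\frac{\lambda(z)^2\,d^2z}{4\pi t}.$$
*The weights are independent of the $E_i^2$, and are distributed as the ranked sequence (5.1). For every $i$, $\ n^{-1}\log|\phi_n(E_i)|\to-\gamma(E_i)$.*

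This is a non-Hermitian counterpart of the Dirichlet processes of [15]. As there is no spectral theorem, we first identify the moments of $J$ and then construct the eigenvectors directly.

### 5.1 The moments

Take $z_i$ independent with law $\nu$, independent of the variables in Eq. (5.1), and put $\mu=\sum w_i\delta_{z_i}$. We claim that
$$\big((J^{2k})_{00}\big)_{k\ge0}\ \overset{\rm law}{=}\ \Big(\sum_iw_iz_i^k\Big)_{k\ge0}. \tag{5.2}$$

Suppose $a,b>0$, and take the finite chain with $\kappa=t/(N-1)$. Its weights also have the Gaussian form (5.1). Indeed, let $(x_1,\dots,x_N)$ be a real Dirichlet vector with all parameters $\kappa$, and replace $t$ by $N\kappa$ in the law of $V$. The $v_i=Vx_i$ then have density proportional to $Q_V(1)\prod v_i^{\kappa-1}$. Given the $v_i$, the $w_i$ have density $\prod Q_{v_i}(w_i)/Q_V(1)$. Integration over the $v_i$ gives Eq. (3.3).

The $z_i$ are exchangeable and independent of the weights, so we may list the $x_i$ in size-biased order. They then have the product form (5.1), with independent real beta variables $u_i$ of parameters $(1+\kappa,(N-i)\kappa)$ [24]. By part (i) of the lemma, any finite set of the variables $V,u_i,\omega_i,z_i$ converges in law as $N\to\infty$.

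Moreover, uniformly in $N$, we have $\langle1-u_i\rangle\le t<\frac12$, hence $\langle x_i\rangle\le2^{1-i}$, and $\mathrm{Prob}(|z_i|>R)\le KR^{-2c}$. The tails of all the series involved are thus uniformly small in probability, and Eq. (5.2) follows. The case where $a$ or $b$ vanishes follows by the monotone limit of Section 4, with the same tail bounds.

The $p_n$ are rational functions of the moments. We may therefore build the chain from $\mu$, so that Eq. (5.2) becomes an almost sure equality. Put $E_i=\sqrt{z_i}$. It remains to prove that the $\pm E_i$ are eigenvalues, with weights $w_i$ and the stated decay, and that there are no others.

### 5.2 Removing one atom

Let $\eta_i=w_i/(1-w_i)$ and $\mu_i=(1-w_i)^{-1}\sum_{j\ne i}w_j\delta_{z_j}$. For every measurable $F\ge0$,
$$\Big\langle\sum_iF(\eta_i,z_i,\mu_i)\Big\rangle=\frac t\pi\int\frac{d^2\eta}{|\eta|^2\,|1+\eta|^{2t}}\int\nu(dz)\,\big\langle F(\eta,z,\mu)\big\rangle. \tag{5.3}$$

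Indeed, $x_1=u_1$ is a size-biased pick among the $x_i$ [24], so the left side equals $\langle F(\eta_1,z_1,\mu_1)/u_1\rangle$. Given $u_1=u$ and $V$, the weight $w=w_1$ has density $Q_{uV}(w)\,Q_{(1-u)V}(1-w)/Q_V(1)$. The weights of $\mu_1$ are again of the form (5.1), with $u_2,u_3,\dots$ and with $V'=(1-u)V/|1-w|^2$. In the variables $v=uV$, $w$ and $V'$, the joint density divided by $u$ is
$$\frac t\pi\,\frac{e^{-|w|^2/v}}{v^2}\;|1-w|^{2t-2}\;\frac{V'^{\,t-2}e^{-1/V'}}{\Gamma(1-t)}.$$
Integrating over $v$ and passing from $w$ to $\eta$ gives Eq. (5.3).

Fix $i$, drop this index from $w_i$ and $\eta_i$, and mark with a tilde the chain built from $\mu_i$. We use Uvarov's formula for the addition of a point mass [25], which is derived as follows. Let $S_n=\sum\phi_k(E_i)^2$, summed over the $k\le n$ of the same parity as $n$. The $\phi_k$ are orthonormal for the bilinear form defined by the moments. Hence $S_n=\mathbf e^{T}M^{-1}\mathbf e$, where $\mathbf e=(E_i^k)$ and $M=(m_{(k+l)/2})$, with $k,l$ in the same range. Since $M=(1-w)(\tilde M+\eta\,\mathbf e\mathbf e^T)$, we obtain
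$$X_n:=1-wS_n=\frac1{1+\eta\tilde S_n},\qquad w\,\phi_n^2=X_{n-2}-X_n=\eta\,\tilde\phi_n^2\,X_{n-2}X_n, \tag{5.4}$$
with $X_{-1}=X_{-2}=1$.

By Eq. (5.3), to prove an almost sure statement about all the atoms we may treat $\eta$ and $E=E_i$ as fixed, and the tilded chain as having the law (1.4). Now $\tilde p_n\tilde\phi_n^2$ and $\tilde S_{n-2}$ depend only on $\tilde p_1,\dots,\tilde p_{n-1}$. Therefore
$$1+\eta\tilde S_n=\eta\,\tilde\phi_n^2\,(1+B_n\tilde p_n), \tag{5.5}$$
with $B_n$ independent of $\tilde p_n$.

By Eq. (4.3) and the Borel–Cantelli lemma, $|1+B_n\tilde p_n|\ge e^{-o(n)}$. By Theorem 1, $|\tilde\phi_n|=e^{\gamma n+o(n)}$ with $\gamma>0$, which also gives $|\tilde S_n|\le e^{2\gamma n+o(n)}$. Hence $|X_n|=e^{-2\gamma n+o(n)}$. Equation (5.4) then yields
$$|\phi_n(E_i)|=e^{-\gamma(E_i)n+o(n)},\qquad \sum_n\phi_n(E_i)^2=\frac2{w_i}.$$

### 5.3 There are no other eigenvalues

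Here we need an estimate which is uniform in the energy. Put $\ell=1+\big|\log|E|\big|+\big|\log|1-E^2|\big|$. We show in Appendix C that, for small enough $v>0$, all $n\ge2$ and all $E\neq0,\pm1$,
$$\big\langle|\phi_n(E)|^{-v}\big\rangle\le\exp\big(K\ell-\delta n/\ell^2\big). \tag{5.6}$$

For a smaller $v$, Eqs. (5.5), (5.6), (4.3) and the Cauchy–Schwarz inequality give $\langle|X_n|^v\rangle\le|\eta|^{-v}\exp(K\ell-\delta n/\ell^2)$. On the other hand, the average of $|X_n|^v$ over the phase of $\eta$ is always at most $K$. Let $\Lambda=\sum_{n\geq0}|X_n|$. Using the better bound for each $n$, we find that the phase average of $\langle\Lambda^v\rangle$ is at most $K\ell^3\log(1/|\eta|)$ when $|\eta|<\frac12$.

By Eq. (5.3) and Markov's inequality, the mean number of atoms with $|\eta_i|<\frac12$ and $\Lambda_i>|\eta_i|^{-1/2}$ is then at most
$$K\int\nu(dz)\int_0^{1/2}\frac{dx}x\,\min\Big(1,\ \ell^3x^{v/2}\log\frac1x\Big)\le K\int(1+\log\ell)\,d\nu .$$
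This is finite, even at a cusp. Since $|w_i|\,\|\phi(E_i)\|^2\le2+2\Lambda_i$ by Eq. (5.4), we get $|w_i|\,\|\phi(E_i)\|=O(|w_i|^{1/4})$. The $w_i$ decay exponentially, so the series
$$\sum_i\frac{w_i}2\big[\phi(E_i)+\phi(-E_i)\big] \tag{5.7}$$
converges in $\ell^2$. By Eq. (5.2), its $n$-th component is $(\phi_n(J))_{00}=\delta_{n0}$.

Suppose that $E$ is an eigenvalue different from all the $\pm E_i$. Summation by parts gives $\sum_n\phi_n(E)\phi_n(\pm E_i)=0$. The boundary term vanishes because $\phi_n(E_i)$ decays exponentially and $|\zeta_n|=e^{o(n)}$. Pairing $\phi(E)$ with the series (5.7) gives $\phi_0(E)=0$, whereas $\phi_0=1$. So there is no such eigenvalue.

Finally, ranking by $|w_i|$ is a permutation independent of the $z_i$, and it does not change their joint law. This proves Theorem 3.

## 6 Discussion

For the disorder (1.4), we have obtained the invariant distribution of the complex Riccati variable, the Lyapounov exponent and the density of states in closed form. The same hyperbolic metric governs the whole point spectrum on the half-line, and additional cone points give the growth of the moments in the range (4.1).

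The solution relies on the special form of the disorder, and it does not include Eq. (1.1). The two models differ at the band centre. The expansion of [5] gives a finite density $\rho(0)=1/\pi^2$ for Eq. (1.1), while our density (2.14) diverges. The amplitude of this divergence is the variance $\sigma^2$, which would vanish for hopping amplitudes of unit modulus. We expect a singularity of this type for general identically distributed hoppings with fluctuating moduli, but we have proved it only for the complex beta laws.

Two other questions seem natural. The first is whether Theorem 2 extends down to $s_j=-1$, where the extra cone points become cusps. The second is whether the symmetry of the kernel (2.8) has an analogue for bounded disorder or for strips.

## Appendix A. Justification of Eqs. (2.3) and (2.4)

Let $\partial$ be the holomorphic derivative and $p\sim\mathcal B(\alpha,\beta)$. For a smooth $f$ with $f=O(|p|^{-1})$ and $\partial f=O(|p|^{-2})$ at infinity, an integration by parts gives
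$$\big\langle p(1-p)\,\partial f(p)+[\alpha-(\alpha+\beta)p]\,f(p)\big\rangle=0.$$
The function $k(x)=|x|^{-2t}$ satisfies $x\,\partial k=-tk$ and $x\,\partial^2k=-(t+1)\partial k$ in the sense of distributions. Take $p=p_1$ and $f(p)=(\partial k)(z-p)$, smeared in $z$ with a test function. Writing $p=z-x$, we obtain
$$z(1-z)\,\partial^2G+[1-a-(2-a-b)z]\,\partial G-t(t+c)\,G=0. \tag{A.1}$$

This is a hypergeometric equation, with solutions $f_1$ and $f_2$. Their Wronskian has modulus $c\,|z|^{a-1}|1-z|^{b-1}$. Being real, $G$ also satisfies the conjugate equation, so $G=\sum h_{ij}f_i\bar f_j$ with constant $h_{ij}$. As $G$ is single-valued and $0<c<1$, the cross terms vanish.

Let $\Omega(u)$ be the average of $|1-ue^{i\varphi}|^{-2t}-1$ over $\varphi$. It is bounded, because $2t<1$, and it is $O(|u|^2)$ near zero. The average of $|z|^{2t}G(z)-1$ over the circle $|z|=R$ is
$$\langle\Omega(p_1/R)\rangle=\frac{R^{-2c}}{Z_1}\Big[\int|u|^{-2c-2}\,\Omega(u)\,d^2u+o(1)\Big]\qquad(R\to\infty). \tag{A.2}$$
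For $0<x<t$ one has
$$Z(x,1-t)=\frac\pi x+\int_{|u|<1}|u|^{2x-2}\,\Omega\,d^2u+\int_{|u|>1}|u|^{2x-2}\,(1+\Omega)\,d^2u .$$
Both sides are meromorphic for $-1<\mathrm{Re}\,x<t$. At $x=-c$ the right side is the integral in Eq. (A.2). Since $g(1-x)=1/g(x)$ and $g(-c)=-1/(c^2g(c))$, the left side is $-\pi^2/(c^2Z_2)$. Thus $h_{11}=1$ and $h_{22}=-C^2/4c^2$, which is Eq. (2.4).

It follows that
$$-\Delta\log G=\frac{C^2}{c^2}\,\frac{|f_1f_2'-f_1'f_2|^2}{G^2}=\frac{C^2|z|^{2a-2}|1-z|^{2b-2}}{G^2},$$
so the right side of Eq. (2.3) is a hyperbolic metric. The integral defining $G$ shows that, as $z\to0$, $G\asymp1$ if $a>0$ and $G\asymp\log(1/|z|)$ if $a=0$. The same holds at $z=1$ with $b$, and $G\sim|z|^{-2t}$ at infinity. The angles are therefore $2\pi a,2\pi b,2\pi c$, and uniqueness gives Eq. (2.3).

## Appendix B. The mean-field limit

We prove the lemma of Section 3. Let $U(z)=\int\log|z-y|\,\nu_*(dy)$ and $\bar U=\int U\,d\nu_*$. Since the angles are positive, $U$ is continuous and $U=\log|z|+o(1)$ at infinity. The function $\log\lambda_*-\frac12\log W-2tU$ is bounded, and harmonic away from the $y_j$. It is therefore constant, so that
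$$\lambda_*^2=C_*^2\,W\,e^{4tU}. \tag{B.1}$$

Put $h(x,y)=U(x)+U(y)-\bar U-\log|x-y|$. By Eq. (B.1) and $(N-1)\kappa=t$, the density of the gas with respect to $\nu_*^{\otimes N}$ is proportional to $\exp[-4\kappa\sum_{i<j}h(z_i,z_j)]$. As $\int h(x,y)\,\nu_*(dy)=0$, Jensen's inequality shows that its normalisation is at least one.

On the Riemann sphere, $h$ is minus the logarithm of the chordal distance plus a continuous function, so it is bounded below. For any probability measure $\varrho$, the integral $\iint h\,d\varrho\,d\varrho$ is either $+\infty$ or the logarithmic energy of the neutral charge $\varrho-\nu_*$. In both cases it is non-negative. We apply this to weak limits of empirical measures, using the continuous kernels $\min(h,R)$ and then letting $R\to\infty$. This gives $\sum_{i<j}h(z_i,z_j)\ge-o(N^2)$, uniformly in the configuration.

The density of the gas is thus at most $e^{o(N)}$, and its entropy relative to $\nu_*^{\otimes N}$ is $o(N)$. By superadditivity, the relative entropy of $(z_1,\dots,z_n)$ is at most $o(N)/\lfloor N/n\rfloor$, which tends to zero. This implies convergence in total variation. The lower bound on $h$ and Jensen's inequality also bound the conditional law of $z_1$, given the other particles, by $K\nu_*$. This proves (i). In particular, $N^{-1}\sum_jf(z_j)\to\int f\,d\nu_*$ in probability for every $f\in L^1(\nu_*)$.

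For (ii), let $I(z_{n+1},\dots,z_N)$ be the integral over $z_1,\dots,z_n$ of those factors of Eq. (3.2) which contain these variables. Then $\mathcal Z_{N-n}/\mathcal Z_N=\langle1/I\rangle$, the average being taken in the gas of $N$ particles. By Eq. (B.1),
$$I=\Big(\frac{4\pi t}{C_*^2}\Big)^n\exp\Big[4\kappa n\sum_{j>n}\big(U(z_j)-\bar U\big)+O(\kappa)\Big]\int\exp\Big[-4\kappa\sum_{i\le n,\ j>i}h(z_i,z_j)\Big]d\nu_*^{\otimes n}.$$
The first exponential is bounded below and tends to one in probability. The integral is at least one by Jensen's inequality, and its integrand is bounded and tends to one in probability. Bounded convergence gives (ii).

## Appendix C. Justification of Eqs. (4.3) and (5.6)

For Eq. (4.3), take $\max(|A|,|B|)=1$. The case $B=0$ is immediate, so let $x=-A/B$. If $|x|\le4$, then $|A+Bp|\ge|p-x|/4$, and the average is bounded uniformly in $x$ because $v<\min(\alpha,\beta)$ and $u<1-\alpha-\beta$. If $|x|>4$, then $|A+Bp|=|1-p/x|$. This is at least $\frac12$ outside the disc $|p-x|<|x|/2$, and the disc contributes $O(|x|^{2u-2(1-\alpha-\beta)})$.

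For Eq. (5.6) we use a quantitative form of Furstenberg's argument [26]. A Möbius map $T$ acts unitarily on $L^2(\mathbb C)$ by $f\mapsto|T'|\,f\circ T$. For the map $T_j$ of Eq. (2.7), the average of this operator is $\mathcal I\,\mathcal C_j$. Here $\mathcal I$ is the unitary operator of $r\mapsto1/r$, and
$$\mathcal C_jf(x)=\big\langle|\xi_j|\,f(E+\xi_j(x-E))\big\rangle .$$
In the coordinate $y=\log(x-E)$, the operator $\mathcal C_j$ is a convolution on a cylinder. Since $\log\xi_j$ has a density bounded below on a rectangle, the squared modulus of its Fourier multiplier is at most $1-\delta\min(1,k^2)$, where $k$ is conjugate to $\mathrm{Re}\,y$.

Let $L\ge1$ and let $\mathcal A$ be the annulus $|\mathrm{Re}\,y|\le L$. Suppose that $\|f\|\le1$ and $\|\mathcal C_jf\|\ge1-\varepsilon/L^2$, where $\varepsilon$ is a small constant. Then the frequencies $|k|>1/(100L)$ of $f$ have norm at most $\frac18$. The remaining part of $f$ has norm at most $(50\pi)^{-1/2}<\frac18$ on $\mathcal A$, by the Cauchy–Schwarz inequality. So $f$ has norm at most $\frac14$ on $\mathcal A$. The same holds for $\mathcal C_jf$, as the multiplier has modulus at most one.

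The chordal distance between $\{E,\infty\}$ and $\{1/E,0\}$ is at least $e^{-K\ell}$. We can therefore choose $L=K\ell$ so that $\mathcal A$ and its image under $r\mapsto1/r$ cover the sphere. Suppose that $\|\mathcal C_j\mathcal I\mathcal C_{j+1}f\|\ge1-\varepsilon/L^2$ for a unit vector $f$. Applying the previous paragraph to $f$ and to $\mathcal I\mathcal C_{j+1}f$, we see that $\mathcal C_{j+1}f$ has norm at most $\frac14$ on each of the two sets. Its total norm is then at most $\frac12$, which is a contradiction. Hence
$$\|\mathcal C_j\,\mathcal I\,\mathcal C_{j+1}\|\le1-\delta/\ell^2. \tag{C.1}$$

Let $T=T_n\circ\dots\circ T_2$ and $f(r)=1/(1+|r|^2)$. Equation (C.1) gives
$$\Big\langle\int f(r)\,|T'(r)|\,f(T(r))\,d^2r\Big\rangle\le Ke^{-\delta n/\ell^2}. \tag{C.2}$$
The variable $r_2=E+\xi_1(1/E-E)$ is independent of $T$ and has a positive density $\varpi$. By the chain rule and Eq. (2.1), $|\phi_n|^{-2}=|q_n\xi_1E^{-2}\,T'(r_2)|$. So the left side of Eq. (C.2) equals $\langle|\phi_n|^{-2}/\Xi\rangle$, with
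$$\Xi=|q_n\xi_1E^{-2}|\;\varpi(r_2)\,(1+|r_2|^2)\,(1+|r_{n+1}|^2).$$

Each factor of $\Xi$ has a small positive moment bounded by $e^{K\ell}$, uniformly in $n$. For the last factor this follows from Eq. (2.7) and from $\langle|r_n|^{-2v}\rangle\le K|E|^{-2v}$, which is Eq. (4.3) applied to $\xi_{n-1}$. The other factors are explicit functions of $\xi_1$ and $q_n$. For small $v$, Hölder's inequality
$$\big\langle|\phi_n|^{-2v}\big\rangle\le\big\langle|\phi_n|^{-2}/\Xi\big\rangle^{v}\,\big\langle\Xi^{v/(1-v)}\big\rangle^{1-v}$$
now gives Eq. (5.6).
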